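# A SHORT CONVERGENCE PROOF FOR THE BILEVEL OPTIMIZATION APPROACH TO PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dinh, Hung and Muu proposed a hybrid extragradient-cutting plane algorithm for finding the solution of an equilibrium problem nearest to a given point. We give a short, self-contained proof of their strong convergence theorem. As in their work, the problem is assumed solvable, and the bifunction is pseudomonotone, weakly continuous, and convex and subdifferentiable in its second argument. The proof makes no case distinction on the behaviour of the Armijo stepsizes and uses no bound on subgradients. We state explicitly that the iterates are kept in the feasible set. The original proof uses this tacitly, and an example shows that it cannot be omitted.

**Keywords**: Pseudomonotone equilibrium problem, bilevel optimization, Armijo linesearch, cutting plane, strong convergence.

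**Mathematics Subject Classifications**: 47J25, 65K15, 90C33.

## 1 INTRODUCTION

Let $\mathcal H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $P_K$ is the projection onto a nonempty closed convex set $K$. We fix a nonempty closed convex set $C\subseteq\mathcal H$ and a bifunction $f:\mathcal H\times\mathcal H\to\mathbb R\cup\{+\infty\}$, finite on $C\times C$, with $f(x,x)=0$ for $x\in C$. Let $S$ be the solution set of the equilibrium problem

$$\text{Find } x\in C:\quad f(x,y)\ge 0\quad\forall y\in C. \tag{EP}$$

Given a guess $x^g\in C$, we consider the bilevel problem

$$\min\{\|x-x^g\|^2:\ x\in S\}. \tag{BO}$$

Dinh, Hung and Muu [3] use (BO) to regularize (EP) when $f$ is pseudomonotone. Their main theorem [3, Theorem 4.1] states that a hybrid algorithm converges strongly to the unique solution of (BO). The algorithm combines a linesearch version [9] of Korpelevich's extragradient method [8] with cutting planes that go back to Haugazeau [6]; see also [1, 10, 11].

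The difficult part is to show that weak cluster points of the iterates solve (EP). In [3] this is done in three cases: there are finitely many linesearches, the stepsizes $\eta_k$ have a positive upper limit, or $\eta_k\to0$. The argument invokes Berge's maximum theorem and the auxiliary problem principle. The closest later proofs we know are those of Dinh and Kim [4, Theorem 2] and of Deng, Hu and Fang [2, Theorems 1 and 2], for related algorithms with a quadratic auxiliary term. Both keep the two cases for the stepsizes and use the optimality conditions of the subproblem. Both also bound the subgradients by means of a theorem on subdifferentials along weakly convergent sequences (see [12, Proposition 4.3]). For recent algorithms under different assumptions, see [5].

The purpose of this note is to prove the theorem of [3] without these cases and tools. Two observations make this possible.

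First, the quantity to control is the displacement $z^k-x^k$ from the iterate to the accepted trial point, rather than the stepsize. The last rejected trial point $w^k$ satisfies $w^k-x^k=(z^k-x^k)/\eta$, where $\eta$ is the fixed backtracking factor. So $z^k-x^k\to0$ forces $w^k-x^k\to0$, whatever the stepsizes do, and the failed test at $w^k$ then yields optimality. Using the rejected point is classical, but the proofs cited above use it only when $\eta_k\to0$.

Second, if $d^k$ is the subgradient step, then $\|z^k-x^k\|^2$ is at most a constant times $f(z^k,z^k+d^k)$. The cuts force $d^k\to0$, so continuity of $f$ on the diagonal controls the displacement directly.

Beyond this we use only basic facts: weak compactness of bounded closed convex sets, elementary properties of projections, and existence of a unique minimizer of a lower semicontinuous strongly convex function.

Section 2 contains the assumptions and a lemma on the cuts. Section 3 describes the algorithm and proves the theorem. Section 4, which is not needed for the proof, compares our formulation with that of [3].

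## 2 ASSUMPTIONS AND A CUTTING PLANE LEMMA

**Definition 2.1.** The bifunction $f$ is *pseudomonotone* on $C$ if, for all $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

The following assumptions are all in force in [3, Section 4].

(A1) $f(a^j,b^j)\to f(a,b)$ whenever $a^j\rightharpoonup a$ and $b^j\rightharpoonup b$ in $\mathcal H$, with $a,b\in C$.

(A2) For each $x\in C$, the function $f(x,\cdot)$ is convex on $\mathcal H$ and subdifferentiable at the points of $C$.

(A3) $f$ is pseudomonotone on $C$, and $S\ne\emptyset$.

Subgradients have their usual meaning: for $z\in C$, $g\in\partial_2f(z,z)$ means that $\langle g,y-z\rangle\le f(z,y)$ for all $y\in\mathcal H$.

The algorithm also uses an auxiliary bifunction $L:\mathcal H\times\mathcal H\to\mathbb R$, of which we require the following.

(B1) There is $\beta>0$ such that $L(x,x)=0$ and $L(x,y)\ge\frac\beta2\|x-y\|^2$ for all $x,y\in C$.

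(B2′) For each $x\in C$, $L(x,\cdot)$ is lower semicontinuous and strongly convex on $C$. Moreover, if $a^j\rightharpoonup a$ with $a^j\in C$, and if $y\in C$, then

$$\limsup_{j\to\infty}L\big(a^j,a^j+t(y-a^j)\big)=o(t)\quad\text{as }t\downarrow0.$$

Condition (B2′) follows from condition (B2) of [3], under which $L$ is weakly continuous and $L(x,\cdot)$ is differentiable and strongly convex on $\mathcal H$ with $\nabla_2L(x,x)=0$. Indeed, the upper limit then equals $L(a,a+t(y-a))=o(t)$. It also holds for $L(x,y)=\frac12\|x-y\|^2$, where the upper limit is $O(t^2)$.

The next lemma is a variant of the standard argument for Haugazeau's cuts [1, 6, 10]. It is arranged so that one cluster point suffices and neither convexity nor closedness of $S$ is needed.

**Lemma 2.1.** *Suppose that $S\neq\emptyset$. Let $\{x^k\}\subset\mathcal H$, and suppose that for every $k$ the set*

$$D_k:=\{y\in\mathcal H:\ \langle x^g-x^k,y-x^k\rangle\le0\} \tag{1}$$

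*contains $S$ and $x^{k+1}$. Then*

a) *$\{x^k\}$ is bounded and $x^{k+1}-x^k\to0$;*

b) *if some weak cluster point $\bar x$ of $\{x^k\}$ lies in $S$, then $x^k\to\bar x$, and $\bar x$ is the unique solution of (BO).*

*Proof.* Put $r_k:=\|x^k-x^g\|$. Expanding the square gives

$$r_k^2+\|y-x^k\|^2\le\|y-x^g\|^2\quad\forall y\in D_k. \tag{2}$$

a) Taking $y\in S$ shows that $\{r_k\}$ is bounded. Taking $y=x^{k+1}$ gives $\|x^{k+1}-x^k\|^2\le r_{k+1}^2-r_k^2$. Hence $r_k$ increases to a finite limit $r$, and $x^{k+1}-x^k\to0$.

b) Closed balls are weakly closed, so $\|\bar x-x^g\|\le r$. Taking $y=\bar x$ in (2) gives $\|\bar x-x^k\|^2\le r^2-r_k^2\to0$. In the limit, (2) now reads $\|\bar x-x^g\|^2+\|y-\bar x\|^2\le\|y-x^g\|^2$ for all $y\in S$. Thus $\bar x$ is the unique solution of (BO). □

## 3 THE HYBRID EXTRAGRADIENT-CUTTING PLANE ALGORITHM

**Algorithm 1** ([3]). Fix $\rho>0$ and $\eta\in(0,1)$, and put $x^1:=x^g$. For $k=1,2,\dots$ proceed as follows.

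*Step 1.* Let $y^k$ be the minimizer over $C$ of

$$\varphi_k(y):=f(x^k,y)+\tfrac1\rho L(x^k,y).$$

If $y^k=x^k$, put $u^k:=x^k$ and skip Step 2.

*Step 2.* With $z^{k,m}:=x^k+\eta^m(y^k-x^k)$, let $m_k$ be the least integer $m\ge0$ for which

$$f(z^{k,m},y^k)+\tfrac1\rho L(x^k,y^k)\le0. \tag{3}$$

Put $\eta_k:=\eta^{m_k}$ and $z^k:=z^{k,m_k}$. Choose any $g^k\in\partial_2f(z^k,z^k)$, and put

$$\sigma_k:=\frac{-\eta_kf(z^k,y^k)}{(1-\eta_k)\|g^k\|^2},\qquad u^k:=P_C(x^k-\sigma_kg^k).$$

*Step 3.* Let $C_k:=\{y\in\mathcal H:\|u^k-y\|\le\|x^k-y\|\}$, and let $D_k$ be given by (1).

*Step 4.* Put $B_k:=C\cap C_k\cap D_k$ and $x^{k+1}:=P_{B_k}(x^g)$.

**Remark 3.1.** (i) The preprint of [3] has $B_k=C_k\cap D_k$, although its proof uses $x^k\in C$. The two rules give the same sequence whenever the iterates of that rule stay in $C$. Otherwise that rule can break down (Example 4.1). Step 4 above is also the form in which Hieu [7, scheme (6)] quotes the algorithm of [3].

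(ii) In [3] the algorithm stops when $x^k\in S$. In that event $\varphi_k\ge0=\varphi_k(x^k)$ on $C$, so $y^k=u^k=x^k$, and $x^{k+1}=x^k$ by (2). Finite termination therefore corresponds to an eventually constant sequence and needs no separate treatment.

For the analysis, put $\kappa:=\beta/(2\rho)$ and

$$d^k:=\sigma_kg^k,\qquad w^k:=x^k+\tfrac1\eta(z^k-x^k).$$

When Step 2 is skipped, put $d^k:=0$ and $z^k:=w^k:=x^k$.

The next lemma describes one iteration. Well-definedness and part c) are [3, Remark 4.1 and Lemma 4.2], whose short proofs we include.

**Lemma 3.1.** *Assume (A1)–(A3), (B1) and (B2′), and let $x^k\in C$. Then Steps 1 and 2 are well defined, and*

a) $f(x^k,y^k)-f(w^k,y^k)\le\varphi_k(y)$ *for all* $y\in C$;

b) $\kappa\|z^k-x^k\|^2\le f(z^k,z^k+d^k)$;

c) $\|u^k-q\|^2\le\|x^k-q\|^2-\|d^k\|^2$ *for all* $q\in S$.

*Proof.* The function $\varphi_k$ is finite, lower semicontinuous and strongly convex on $C$, so it has a unique minimizer. Also $\varphi_k(x^k)=0$. If $y^k=x^k$, all three assertions are immediate. Suppose that $y^k\ne x^k$, so that $\varphi_k(y^k)<0$.

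The left side of (3) is positive for $m=0$ and tends to $\varphi_k(y^k)$ as $m\to\infty$. Hence $1\le m_k<\infty$, and the point $w^k=z^{k,m_k-1}$ fails the test (3). This means that

$$f(x^k,y^k)-f(w^k,y^k)<\varphi_k(y^k),$$

which gives a).

Since $z^k$ passes the test,

$$\langle g^k,z^k-y^k\rangle\ge-f(z^k,y^k)\ge\kappa\|y^k-x^k\|^2>0.$$

Thus $g^k\ne0$ and $\sigma_k>0$. Multiply this chain by $\eta_k/(1-\eta_k)$, which is at least $\eta_k^2$. Since $x^k-z^k=\eta_k(x^k-y^k)=\frac{\eta_k}{1-\eta_k}(z^k-y^k)$, we obtain

$$\langle g^k,x^k-z^k\rangle\ge\langle g^k,d^k\rangle\ge\kappa\|z^k-x^k\|^2. \tag{4}$$

The subgradient inequality $\langle g^k,d^k\rangle\le f(z^k,z^k+d^k)$ now gives b).

For $q\in S$, pseudomonotonicity gives $\langle g^k,z^k-q\rangle\ge-f(z^k,q)\ge0$. Adding this to the first inequality in (4) and multiplying by $\sigma_k$ yields $\langle d^k,x^k-q\rangle\ge\|d^k\|^2$. As $P_C$ is nonexpansive,

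$$\|u^k-q\|^2\le\|x^k-d^k-q\|^2\le\|x^k-q\|^2-\|d^k\|^2.\qquad\square$$

**Theorem 3.1.** *Assume (A1)–(A3), (B1) and (B2′). Then Algorithm 1 is well defined, (BO) has a unique solution, and both $\{x^k\}$ and $\{u^k\}$ converge strongly to it.*

*Proof.* We establish three claims.

*Claim 1: The algorithm is well defined, Lemma 2.1 applies, $u^k-x^k\to0$ and $d^k\to0$.*

Suppose that $x^k\in C$ and $S\subseteq D_k$, as is true for $k=1$. By Lemma 3.1 c), the closed convex set $B_k$ contains $S$. So $x^{k+1}$ exists and lies in $C\cap D_k$. The variational characterization of the projection gives $B_k\subseteq D_{k+1}$, which completes the induction.

Since $x^{k+1}\in C_k$, Lemma 2.1 a) gives $\|u^k-x^k\|\le2\|x^{k+1}-x^k\|\to0$. For a fixed $q\in S$, Lemma 3.1 c) and the boundedness of $\{x^k\}$ then give

$$\|d^k\|^2\le\|x^k-q\|^2-\|u^k-q\|^2\le2\|x^k-q\|\,\|x^k-u^k\|\to0.$$

In Claims 2 and 3, $k$ runs through a subsequence along which $x^k\rightharpoonup\bar x\in C$.

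*Claim 2: $\{y^k\}$ is bounded along this subsequence.*

Otherwise, along a further subsequence, $1\le s_k:=\|y^k-x^k\|\to\infty$. Convexity, the inequality $\varphi_k(y^k)\le0$ and (B1) give

$$f\Big(x^k,\ x^k+\frac{y^k-x^k}{s_k^2}\Big)\le\frac{f(x^k,y^k)}{s_k^2}\le-\kappa .$$

By (A1) the left side tends to $f(\bar x,\bar x)=0$, a contradiction.

*Claim 3: $\bar x\in S$.*

Since $z^k$ lies on the segment $[x^k,y^k]$, Claim 2 lets us assume that $y^k\rightharpoonup\bar y\in C$ and $z^k\rightharpoonup\bar z\in C$. By Lemma 3.1 b) and (A1),

$$\kappa\eta^2\|w^k-x^k\|^2=\kappa\|z^k-x^k\|^2\le f(z^k,z^k+d^k)\to f(\bar z,\bar z)=0.$$

Hence $w^k\rightharpoonup\bar x$. Fix $y\in C$ and $t\in(0,1)$. Lemma 3.1 a) at the point $x^k+t(y-x^k)$, together with convexity of $f(x^k,\cdot)$, gives

$$f(x^k,y^k)-f(w^k,y^k)\le t\,f(x^k,y)+\tfrac1\rho L\big(x^k,x^k+t(y-x^k)\big).$$

Both $f(x^k,y^k)$ and $f(w^k,y^k)$ tend to $f(\bar x,\bar y)$. Letting $k\to\infty$ and using (B2′), we get

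$$0\le t\,f(\bar x,y)+o(t).$$

Dividing by $t$ and letting $t\downarrow0$ gives $f(\bar x,y)\ge0$. Thus $\bar x\in S$.

By Lemma 2.1 b), the whole sequence $\{x^k\}$ converges strongly to $\bar x$, and $\bar x$ is the unique solution of (BO). By Claim 1, also $u^k\to\bar x$. □

## 4 REMARKS ON THE FORMULATION

We first explain the use of (B2′) in place of (B2).

**Remark 4.1.** Read literally, condition (B2) of [3] forces $\mathcal H$ to be finite-dimensional. Fix $x\in C$. Strong convexity, $L(x,x)=0$ and $\nabla_2L(x,x)=0$ give $L(x,x+e)\ge\gamma\|e\|^2$ for some $\gamma>0$ and all $e\in\mathcal H$. An infinite orthonormal sequence $\{e^j\}$ would then satisfy $x+e^j\rightharpoonup x$ and $L(x,x+e^j)\ge\gamma$, contradicting weak continuity. Theorem 3.1 covers both the literal hypothesis and, in every Hilbert space, the intended example $L(x,y)=\frac12\|x-y\|^2$.

Next we show that $C$ cannot be left out of Step 4.

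**Example 4.1.** Let $\mathcal H=\mathbb R^2$, $C=\{(s,t):t\ge0\}$, and

$$f(x,y)=\|y\|_1-\|x\|_1+20\operatorname{dist}(x,C),\qquad L(x,y)=\tfrac12\|x-y\|^2 .$$

Then $f$ is continuous, convex in $y$ and pseudomonotone on $C$, and $S=\{0\}$. All hypotheses of [3, Theorem 4.1] hold. Take $\rho=50$, $\eta=\frac12$ and $x^g=(40,0)$, and run the algorithm with $B_k=C_k\cap D_k$. Note that $y^k=0$ whenever $\|x^k\|_\infty\le50$.

At $k=1$ we have $m_1=1$ and $z^1=(20,0)$. The admissible choice $g^1=(1,-\frac12)$ gives $\sigma_1=16$, $u^1=(24,8)$ and $x^2=(32,4)$.

At $k=2$ we have $m_2=1$, $z^2=(16,2)$, $g^2=(1,1)$, $\sigma_2=9$ and $u^2=(23,0)$. Hence

$$C_2=\{18s+8t\le511\},\qquad D_2=\{2s-t\le60\}.$$

The boundary lines meet at $v=\frac1{34}(991,-58)$. The vector $x^g-v=\frac1{34}(369,58)$ is a positive combination of the normals $(18,8)$ and $(2,-1)$. Therefore $x^3=v\notin C$.

Now $y^3=0$ and $L(x^3,y^3)>0$, while

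$$f(z^{3,m},y^3)=\tfrac{111}{34}\,(1-2^{-m})\ge0\quad\text{for all }m\ge0.$$

So (3) fails for every $m$, and the linesearch does not terminate.

**Conclusion.** With the iterates kept feasible, the convergence theorem of Dinh, Hung and Muu follows from inequality (2) and the three one-step estimates of Lemma 3.1. The cuts drive the subgradient step to zero. Along a subsequence, this brings the rejected trial point to the iterate, and the failed Armijo test shows that the weak limit is a solution. The same argument applies whatever the behaviour of the stepsizes.
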